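# The Sharp Threshold for Distributed Sparse Linear Regression with Sublinear Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $M$ machines holds $n$ samples from a $K$-sparse linear model in dimension $d$, and may send $B\ll d$ bits on average to a fusion center. We determine how strong the signal must be for the center to find the support. In units of the local noise level, the threshold is $\sqrt{2\ln(d/B)}-\sqrt{2\ln M}$ when $MB$ is below $d$ by more than polylogarithmic factors. Above the threshold, a scheme that alternates screening and verification recovers the support exactly. It needs only $n\gg K\ln d$ and a well-conditioned design covariance, which may be unknown and have a dense inverse. Below the threshold, no interactive protocol finds even a constant fraction of the support. For $MB\ge d$ the threshold is $\sqrt{d/(MB)}$ up to logarithmic factors. These results lower the signal-to-noise ratio required by Fonseca and Nadler (2023) to its optimal value, remove their structural assumptions, and prove their conjecture on the estimation error.

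**Keywords:** communication constraints, support recovery, debiasing, phase transition.

## 1. Introduction

When data are spread over many devices, bandwidth may limit inference more than sample size does. We study this limitation for the linear model

$$y=X^\top\theta^*+w,\qquad X\sim N(0,\Sigma),\quad w\sim N(0,\sigma^2), \tag{1}$$

where $w$ is independent of $X$ and the support $\mathcal S$ of $\theta^*\in\mathbb R^d$ has at most $K$ elements. Each of $M$ machines holds $n$ independent samples, and a fusion center wishes to identify $\mathcal S$.

Let the eigenvalues of $\Sigma$ lie in $[C_{\min},C_{\max}]$. We measure the signal strength by a number $\mu>0$ such that

$$\min_{j\in\mathcal S}|\theta^*_j|\ge \frac{\mu\,\sigma}{\sqrt{nC_{\min}}}. \tag{2}$$

Fonseca and Nadler (2023), henceforth FN, use the signal-to-noise ratio (SNR) $r=\mu^2/(4\ln d)$. They showed that voting on debiased lasso estimates finds $\mathcal S$ with communication sublinear in $d$. With $M=d^\beta$ machines sending about $d^{1-\alpha}$ bits each, and $\beta<\alpha$, their condition is asymptotically

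$$r\ge\big(\sqrt\alpha-\sqrt\beta+\epsilon_{\rm FN}\big)^2 . \tag{3}$$

Here $\epsilon_{\rm FN}$ accounts for the remaining bias. Their analysis requires $\Sigma^{-1}$ to be sparse, and the SNR it allows stays above a floor however large $M$ is. Following Acharya et al. (2019), they list the characterization of support recovery under sublinear communication as an open problem.

Our main result, Theorem 3, gives such a characterization. In the parametrization above, the critical SNR is

$$r^*=\tfrac12\big(\sqrt\alpha-\sqrt\beta\big)^2\quad(\beta<\alpha),\qquad\qquad r^*=d^{\,\alpha-\beta+o(1)}\quad(\beta>\alpha). \tag{4}$$

The lower bound covers all interactive protocols. The upper bound assumes nothing about $\Sigma$ beyond the eigenvalue bounds. It is attained in polynomial time if $\Sigma^{-1}$ is sparse as in FN, or if $n\gg K^2\ln d$.

Section 2 reviews related work. Sections 3 and 4 construct the scheme, Section 5 states the results, and Section 6 discusses their limitations. All proofs are in the appendices.

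**Notations.** We write $[d]=\{1,\dots,d\}$, $\kappa=C_{\max}/C_{\min}$, $\Lambda=\ln(dM)$ and $\bar\mu=\min\{\mu,1\}$. The norm $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. For a matrix $H$, the vector $H_j$ is its $j$-th row, $H_{J,J'}$ is a submatrix, and $\|H\|_\infty=\max_j\|H_j\|_1$. The vector $v_J$ equals $v$ on $J$ and zero elsewhere. The standard Gaussian distribution function is $\Phi$, and $\Phi^c=1-\Phi$. Throughout, $1\le K\le d/3$.

## 2. Review of previous works

With order $d$ values sent per machine, averaging debiased lasso estimates attains the centralized error rate (Lee et al., 2017). The study of voting under sublinear budgets that is closest to ours, besides FN, is Amiraz et al. (2022). For sparse normal means, their schemes achieve the curve $\sqrt{2\ln(d/B)}-\sqrt{2\ln M}$ to first order, and they ask whether this tradeoff is optimal.

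For regression, Amiraz et al. (2024) analyze $K$ rounds of distributed orthogonal matching pursuit. They require coherence below $1/(2K-1)$. For Gaussian designs this calls for weak correlations and $n\gtrsim K^2\ln d$. Voting has also been used for private sign selection (Liu et al., 2024) and quantile regression (Chang et al., 2026).

Lower bounds for sparse problems under information constraints appear in Shamir (2014), Steinhardt and Duchi (2015), Braverman et al. (2016) and Acharya et al. (2022). These works establish rates for weak signals, and the scaling $\mu^2\approx d/(MB)$ is familiar from their estimation bounds. They do not identify a sharp threshold for $MB\ll d$. For regression, Braverman et al. show that order $\min\{n,d\}$ bits per machine are needed to reach the centralized rate.

Our lower bound follows the method of Braverman et al. (2016), recently extended by Garg et al. (2026). That method truncates a likelihood ratio and combines an inequality of Jayram (2009) with a direct sum over coordinates. We add two ingredients. We truncate at a level that may be polynomial in $d$ and track its exponent exactly. We also condition on the responses, which handles random designs with $n\ll d$.

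## 3. Background on debiasing

Consider one machine with data $(\mathbf X,Y)$, and rescale by

$$A=\mathbf X/\sqrt{nC_{\min}},\qquad b=\sqrt{nC_{\min}}\,\theta^*/\sigma,\qquad y=Y/\sigma .$$

Then $y=Ab+w$ with $w\sim N(0,I_n)$, and $|b_j|\ge\mu$ on $\mathcal S$. The matrix $G=A^\top A$ has mean $\Gamma=\Sigma/C_{\min}$, whose spectrum lies in $[1,\kappa]$. Put $\Omega=\Gamma^{-1}$.

A pilot estimate $\tilde b$ is debiased by forming $\tilde b+\Theta A^\top(y-A\tilde b)$, where $\Theta$ approximately inverts $G$. For unknown, unstructured $\Sigma$ and $n\ll K^2\ln d$, one cannot in general make the bias of every coordinate negligible (Cai and Guo, 2017). We only need it to be small for most coordinates. This follows from the two conditions

$$\max_j\|A\Theta_j\|\le1+\eta,\qquad \max_{|J|,|J'|\le3K}\big\|(\Theta G-I)_{J,J'}\big\|\le\eta . \tag{5}$$

Let $\lambda=C_1\kappa\sqrt{\Lambda/n}$, where $C_1$ is a large absolute constant. Lemma 2 shows that each of the following rules satisfies (5) with high probability. If a program is infeasible, we set $\Theta=0$.

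- **Rule A** (any $\Sigma$), with $\eta=\sqrt K\lambda$. Take the matrix of least Frobenius norm satisfying (5).
- **Rule B** (any $\Sigma$), with $\eta=3K\lambda$. Let $\Theta_j$ minimize $v^\top Gv$ subject to $\|Gv-e_j\|_\infty\le\lambda$, as in Javanmard and Montanari (2014).
- **Rule C** (at most $K_\Omega$ nonzero off-diagonal entries in each row of $\Omega$), with $\eta=\big(\sqrt K+256\kappa(K_\Omega+1)\big)\lambda$. Let $\hat\Omega_j$ minimize $\|v\|_1$ subject to $\|Gv-e_j\|_\infty\le\lambda$, as in Cai et al. (2011). Let $\Theta$ be a symmetric matrix minimizing $\|\Theta-\hat\Omega\|_\infty$, as in Yuan (2010).

Rules B and C run in polynomial time. Rule A is a convex program with exponentially many constraints.

## 4. Distributed screening and verification

Given a working set $F\subset[d]$, a machine takes least squares on $F$ as its pilot. Let $Q\in\mathbb R^{d\times n}$ have, in its rows indexed by $F$, the pseudo-inverse of the columns of $A$ indexed by $F$. Its other rows are zero. With $s=1+3\eta$, the machine computes

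$$H=Q+\Theta A^\top(I-AQ),\qquad \xi_j=H_j^\top y+\big(s^2-\|H_j\|^2\big)_+^{1/2}g_j, \tag{6}$$

where the $g_j$ are fresh standard Gaussians. The added noise gives all coordinates the same variance.

The scheme has a tolerance $\epsilon\in(0,1/4]$ and an integer list size $L\in[K,d]$. Set $\epsilon_0=\epsilon/4$, and define $\tau$, $p$ and two group sizes by

$$\Phi^c(\tau)=\frac{L}{2d},\quad p=\Phi^c\big(\tau-(1-\epsilon)\mu\big),\quad N_1=\Big\lceil\frac{96\Lambda}{p}\Big\rceil,\quad N_2=\Big\lceil\frac{1250\Lambda}{\bar\mu^2}\Big\rceil .$$

The stages follow the schedule

$$q=\frac{32\sqrt\kappa\,\eta}{\epsilon},\qquad D_t=56\,q^t\sqrt{\kappa K\ln d},\qquad a_t=\max\Big\{\mu,\frac{D_t}{\sqrt{2K}}\Big\}.$$

Let $T$ be the least positive integer with $D_T\le\mu$.

**Algorithm 1.** One machine computes the Dantzig selector (Candès and Tao, 2007),

$$\tilde b\in\arg\min\big\{\|v\|_1:\ \|A^\top(y-Av)\|_\infty\le2\sqrt{6\kappa\ln d}\big\}, \tag{7}$$

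and sends the set $F_0$ indexing the $K$ largest values $|\tilde b_j|$. Then, for $t=1,\dots,T$, the following steps are run on previously unused machines, each computing (6) with $F=F_{t-1}$.

1. *Screening.* Each of $N_1$ machines sends the indices $j$ with $|\xi_j|>s\tau+\epsilon_0a_t$. Indices with at least $N_1p/4$ votes become candidates.
2. *Verification.* The center splits the candidates into at most $\lceil32/p\rceil$ blocks of size at most $L$, and gives each block to its own group of $N_2$ machines. For each $j$ in its block, a machine reports "$+$" if $\xi_j>a_t/2$, "$-$" if $\xi_j<-a_t/2$, and "$0$" otherwise.
3. *Update.* The set $F_t$ consists of the candidates with a strict majority of "$+$" reports or a strict majority of "$-$" reports.

The output is $\hat{\mathcal S}=F_T$. If the candidates do not fit in the blocks, or if $|F_t|>2K$, the center stops and outputs $\emptyset$.

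**Remark 4.1.** The bias of $\xi$ comes only from coefficients outside $F$. By (5), it can hide only a small part of their energy. Each stage therefore shrinks the undiscovered part of $b$, which reduces the bias at the next stage. Verification discards most of the false candidates that bias lets through the screening. Refitting on a changing support is as in hard thresholding pursuit (Foucart, 2011). Assigning blocks of coordinates to groups of machines is also standard; see Acharya et al. (2022).

## 5. Theoretical results

Let $\mathcal P(\mu)$ be the class of models (1) that satisfy the following two assumptions.

**Assumption 1.** The eigenvalues of $\Sigma$ lie in $[C_{\min},C_{\max}]$.

**Assumption 2.** The vector $\theta^*$ has at most $K$ nonzero entries and satisfies (2).

The quantities $\sigma$, $K$, $C_{\min}$ and $C_{\max}$ are known. In a *protocol*, machines send bits in any number of rounds, see all earlier bits for free, and may use public and private randomness. The earlier bits and the public randomness determine who speaks next, when to stop, and the output. A protocol has *cost* $B$ if the expected total number of bits is at most $MB$ under every model considered. FN also measure communication in expectation.

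**Theorem 1.** *Run Algorithm 1 with any applicable rule of Section 3. Suppose that*

$$\eta\le\frac{\epsilon}{64\sqrt\kappa}\qquad\text{and}\qquad M\ge\frac{5\cdot10^4\;T\Lambda}{\bar\mu^2\;\Phi^c\big(\tau-(1-\epsilon)\mu\big)} . \tag{8}$$

*Then, under Assumptions 1 and 2, $\Pr(\hat{\mathcal S}=\mathcal S)\ge1-2/d^2$. Each machine sends at most one message, of expected length at most $C_2L\ln d$ bits, where $C_2$ is an absolute constant. Each machine receives $O(L\ln d)$ bits.*

For Rule A, the first condition in (8) reads $n\ge C\kappa^3\epsilon^{-2}K\ln(dM)$. The scheme uses $2T+1$ rounds, and $T$ is at most logarithmic in $D_0/\mu$ because $q\le1/2$. The bias enters (8) only through the factor $1-\epsilon$ multiplying $\mu$, so it creates no floor on the SNR.

The converse holds already for a known isotropic design and known coefficient values.

**Theorem 2.** *Let $\Sigma=C_{\min}I$, let $\mathcal S$ be a uniformly random $K$-subset of $[d]$, and let $b=\mu\mathbf 1_{\mathcal S}$. For $\delta\in(0,1)$ put*

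$$z=\ln(M/\delta),\qquad u=\frac{\mu^2}{2}+\mu\Big(\sqrt{2z}+\frac z{\sqrt n}\Big).$$

*Every protocol of cost $B$ that outputs a set $\hat{\mathcal S}$ of size at most $K$ satisfies*

$$\frac{\mathbb E|\hat{\mathcal S}\cap\mathcal S|}{K}\le\frac{3K}{d}+57\delta+30\min\{u^2,1\}\,e^u\,\frac{MB}{\delta d}. \tag{9}$$

Outputs with more than $K$ elements can be replaced by $\emptyset$, so (9) also bounds the probability of exact recovery for every protocol.

We now let $d\to\infty$ with $\kappa$ fixed. We call recovery *possible* if, for all large $d$, some protocol of cost $B$ outputs $\mathcal S$ with probability at least $1-2/d^2$ throughout $\mathcal P(\mu)$. We call it *impossible* if the left side of (9) tends to zero for all protocols of cost $B$.

**Theorem 3.** *Suppose that $n/(K\ln d)\to\infty$, that $\ln^4d\le M\le d^{O(1)}$, and that $C_2K\ln d\le B\le d$.*

*(a) Assume that $\ln\big(d/(MB)\big)/\ln\ln d\to\infty$, and let*

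$$\mu^*=\sqrt{2\ln(d/B)}-\sqrt{2\ln M}.$$

*For every fixed $\zeta\in(0,1)$, recovery is possible if $\mu\ge(1+\zeta)\mu^*$ and impossible if $\mu\le(1-\zeta)\mu^*$.*

*(b) Assume that $MB\ge d$. Recovery is possible if $\mu^2\ge\frac{d}{MB}\ln^5d$ and impossible if $\mu^2\le\frac{d}{MB}\ln^{-2}d$.*

Substituting $M=d^\beta$, $B=d^{1-\alpha+o(1)}$ and $\mu^2=4r\ln d$ gives (4).

### 5.1. Accuracy of estimation

FN conjectured that, without a lower bound on the nonzero coefficients, no scheme with communication $O(d^\gamma)$, $\gamma<1$, attains the centralized minimax rate. The analogue for normal means is covered by Braverman et al. (2016). Theorem 2 proves the conjecture for regression whenever $M$ grows, including when $n\ll d^\gamma$.

**Corollary 1.** *Let $\Sigma=I$, $n\ge\ln d$, $K=o(d)$ and $B=O(d^\gamma)$ for a fixed $\gamma<1$. Let $M\to\infty$ with $M\le d^{O(1)}$. Every estimator computed by a protocol of cost $B$ satisfies*

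$$\sup_{\|\theta^*\|_0\le K}\ \frac{\mathbb E\|\hat\theta-\theta^*\|^2}{\sigma^2K\ln d/(nM)}\longrightarrow\infty .$$

### 5.2. Comparison to earlier theoretical results

Our results improve on Theorems 1 and 2 of FN in three ways.

- *Signal strength.* For $\beta<\alpha$, the SNR in (4) is half of (3) with $\epsilon_{\rm FN}=0$, and it cannot be lowered. For $\beta>\alpha$ it is polynomially small in $d$, whereas both theorems of FN require $r\ge(\epsilon_{\rm FN}+1/\ln d)^2$.
- *Design.* FN assume that $\Sigma^{-1}$ is row sparse and that $\|(\Sigma_{J,J})^{-1}\|_\infty\le\rho$ for sets $J$ of size $O(K)$. Rules A and B need neither assumption, and Rule C needs only the first.
- *Sample size.* FN need $n\gtrsim K_\Omega^2\ln d$, and $\epsilon_{\rm FN}\to0$ requires $n\gg\rho^2K\ln d$. Under Assumption 1, $\rho$ can be of order $\sqrt K$. Rule A needs only $n\gg K\ln d$.

The support estimator of FN uses a single round. When the bias is uniformly negligible, one round also reaches the optimal constant. The next statement is their voting argument with a sharper variance bound. Its optimality comes from Theorem 2.

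**Proposition 1.** *Fix $0<\beta<\alpha\le1$ and $r>\frac12(\sqrt\alpha-\sqrt\beta)^2$. Let $M=\lceil d^\beta\rceil$, $\mu^2=4r\ln d$ and $n/(K\ln d)\to\infty$. In addition to Assumptions 1 and 2, with $C_{\min}$ and $C_{\max}$ fixed, suppose that one of the following holds:*

*(i) $n/(K^2\ln d)\to\infty$;*

*(ii) Assumptions 1–7 of FN hold, with $\epsilon_{\rm FN}\to0$ and, in their notation, $(K_\Omega+1)\lambda_\Omega\to0$.*

*Then a one-round, polynomial-time protocol of cost $O((K+d^{1-\alpha})\ln d)$ recovers $\mathcal S$ with probability tending to one.*

Theorem 2 also holds when each machine observes a single $N(b,I_d)$ vector; see Remark C.1. The tradeoff of Amiraz et al. (2022) is therefore optimal to first order, which answers their question at that precision.

## 6. Summary and discussion

When the total budget is sufficiently below $d$, support recovery undergoes an all-or-nothing transition at $\mu^*$. In the minimax sense, an unknown covariance with a dense inverse costs nothing to first order, compared with the known covariance $C_{\min}I$.

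Several questions remain. For unstructured $\Sigma$ and $K\ln d\ll n\lesssim K^2\ln d$, our scheme uses several rounds and exponential local computation, and we do not know whether either is necessary. Part (b) of Theorem 3 leaves a polylogarithmic gap. Theorem 3 also excludes $M<\ln^4d$, part of which FN cover, and in that range we offer only the bounds (8) and (9). Finally, the constants are not optimized, and we have not evaluated the scheme numerically.

## Appendix A. Auxiliary lemmas

### A.1. Properties of the local estimators

**Lemma 1.** *(i) Every vector $v$ is a sum of $k$-sparse vectors whose Euclidean norms add up to at most $\|v\|+\|v\|_1/\sqrt k$.*

*(ii) If $b$ is $K$-sparse and $F$ indexes the $K$ largest values $|\tilde b_j|$, then $\|b_{F^c}\|^2\le2\|\tilde b-b\|^2$.*

Lemmas 2–4 assume $\eta\le1/256$, which follows from (8). For all three rules, $\sqrt K\lambda\le\eta$.

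**Lemma 2.** *There is an event $\mathcal E$, depending only on $A$, with $\Pr(\mathcal E^c)\le\pi:=(dM)^{-2}$, on which (5) holds and*

$$\max_{|J|,|J'|\le3K}\|(G-\Gamma)_{J,J'}\|\le\sqrt K\lambda . \tag{10}$$

*In particular, on $\mathcal E$ every $3K$-sparse $v$ satisfies*

$$\tfrac12\|v\|\le\|Av\|\le2\sqrt\kappa\,\|v\|. \tag{11}$$

**Lemma 3.** *With probability at least $1-\pi-d^{-2}$, the event $\mathcal E$ holds and the error $h=\tilde b-b$ of (7) satisfies $\|h\|\le16\sqrt{6\kappa K\ln d}$ and $\|h\|_1\le2\sqrt K\|h\|$.*

**Lemma 4.** *Fix $F$ with $|F|\le2K$. Conditionally on a design in $\mathcal E$, the statistic (6) satisfies $\xi_j\sim N(b_j+R_j,s^2)$ for every $j$. The vector $R$ depends only on $(A,F,b)$, and*

$$\max_{|J|\le3K}\|R_J\|\le5\sqrt\kappa\,\eta\,\|b_{F^c}\|.$$

### A.2. Information inequalities

The next lemma is a form of the inequality of Jayram (2009). We include a proof for completeness.

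**Lemma 5.** *Let $W_1,\dots,W_M\ge0$ be random variables with $\mathbb E\prod_{m\in J}W_m=1$ for every $J\subseteq[M]$. Put $g(J)=1-\mathbb E\prod_{m\in J}\sqrt{W_m}$. Then $g([M])\le3.5\sum_m g(\{m\})$.*

Let $\mathbb Q_0$ be the law of two independent $N(0,I_n)$ vectors $x,y$. Under $\mathbb Q_1$, let the pairs $(x_i,y_i)$ instead be i.i.d. standard bivariate Gaussians with correlation $\varrho=\mu/\sqrt{n+\mu^2}$. Write $\ell=d\mathbb Q_1/d\mathbb Q_0$. Mutual information is measured in nats.

**Lemma 6.** *Let $(x,y)\sim\mathbb Q_0$, and let $\Pi$ be any finitely valued random variable on the same probability space. For $z>0$ and $u=\mu^2/2+\mu(\sqrt{2z}+z/\sqrt n)$,*

$$\mathbb E\Big(\sqrt{\mathbb E[\ell(x,y)\mid\Pi]}-1\Big)^2\le4\min\{u^2,1\}\,e^u\,I(x;\Pi\mid y)+8e^{-z}.$$

## Appendix B. Proofs of theoretical results

### B.1. Proof of Theorem 1

The scheme uses at most $1+T(N_1+\lceil32/p\rceil N_2)$ machines, which is at most $M$ by (8). Condition (8) also gives $T\le M$, $\pi\le\bar\mu/100$ and $s\le1+\epsilon_0$. We show that with high probability, for every $t$,

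$$|F_t|\le2K\qquad\text{and}\qquad\|b_{F_t^c}\|\le D_t. \tag{12}$$

For $t=0$ this holds with probability at least $1-\pi-d^{-2}$, by Lemmas 1(ii) and 3 and because $16\sqrt{12}<56$.

Now condition on a history for which (12) holds at $t-1$, and write $a=a_t$. The data of the machines used in stage $t$ are i.i.d. and independent of this history. Since $5\sqrt\kappa\eta D_{t-1}=\frac58\epsilon_0D_t$, Lemma 4 gives, on $\mathcal E$,

$$\sum_{j\in J}R_j^2\le\tfrac12\epsilon_0^2D_t^2\le K\epsilon_0^2a^2\qquad\text{whenever }|J|\le3K. \tag{13}$$

Taking expectations, the numbers $\bar R_j=(\mathbb E[R_j^2\mathbf 1_{\mathcal E}])^{1/2}$ satisfy (13) too. Hence fewer than $K$ indices have $\bar R_j>\epsilon_0a$. On $\mathcal E$, fewer than $K$ indices have $|R_j|>\epsilon_0a$.

Call $j$ a *clear null* if $b_j=0$ and $\bar R_j\le\epsilon_0a$. Call it a *clear signal* if $|b_j|\ge a$ and $\bar R_j\le\epsilon_0|b_j|$.

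**Screening.** Let $p_j$ be the probability that a screening machine sends $j$. Given a design in $\mathcal E$, an index with $b_j=0$ and $|R_j|\le\epsilon_0a$ is sent with probability at most $2\Phi^c(\tau)=L/d$. There are at most $2K$ other indices, so

$$\sum_jp_j\le L+2K+d\pi\le4L. \tag{14}$$

Let $j$ be a clear signal. By Markov's inequality, the event $\mathcal E\cap\{|R_j|\le2\epsilon_0|b_j|\}$ has probability at least $3/4-\pi\ge1/2$. Given a design in this event, $j$ is sent with probability at least

$$\Phi^c\Big(\tau-\frac{(1-3\epsilon_0)a}{s}\Big)\ge\Phi^c\big(\tau-(1-4\epsilon_0)\mu\big)=p .$$

Thus $p_j\ge p/2$.

By Chernoff's bounds, a clear signal fails to become a candidate with probability at most $e^{-N_1p/16}$. An index with $p_j\le p/8$ becomes a candidate with probability at most $e^{-N_1p/24}$. Both bounds are at most $e^{-4\Lambda}$. By (14), at most $32L/p$ indices have $p_j>p/8$. So, except with probability $de^{-4\Lambda}$, all clear signals are candidates and the candidates fit in the blocks.

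**Verification.** The function $\varphi=\Phi-\frac12$ is odd, increasing, and concave on $[0,\infty)$. For $x,v\ge0$ we have

$$\varphi\big(x(1-v)\big)\ge(1-2v)\varphi(x). \tag{15}$$

Indeed, the left side is at least $(1-v)\varphi(x)$ if $v\le1$, and at least $-\max\{1,v-1\}\varphi(x)$ if $v>1$.

Let $j$ be a clear null or a positive clear signal, and put $g=|b_j-a/2|$. In both cases $g\ge a/2$ and $\bar R_j\le2\epsilon_0g\le g/8$. By (15), the probability that $\xi_j$ lies on the same side of $a/2$ as $b_j$ is at least

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\,\Phi\Big(\frac{g-|R_j|}{s}\Big)\Big]\ge\frac{1-\pi}{2}+\Big(\frac34-\pi\Big)\varphi\Big(\frac gs\Big)\ge\frac12+\frac{\bar\mu}{25}.$$

The last step uses $\varphi(g/s)\ge\varphi(\bar\mu/4)\ge0.098\,\bar\mu$ and $\pi\le\bar\mu/100$. The same bound holds at $-a/2$ for clear nulls and negative clear signals.

The verifying machines are independent of the screening. By Hoeffding's inequality, each of these at most $2d$ majority decisions is wrong with probability at most $\exp(-2N_2\bar\mu^2/625)\le e^{-4\Lambda}$. Therefore, except with probability $3de^{-4\Lambda}$, the set $F_t$ contains every clear signal and no clear null.

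**Induction step.** On this event $F_t$ contains fewer than $K$ indices outside $\mathcal S$, so $|F_t|\le2K$. Moreover,

$$\|b_{F_t^c}\|^2\le\sum_{j\in\mathcal S:\,|b_j|<a}b_j^2+\sum_{j\in\mathcal S}\frac{\bar R_j^2}{\epsilon_0^2}.$$

The first sum is empty if $a=\mu$, and otherwise it is at most $Ka^2=D_t^2/2$. The second is at most $D_t^2/2$ by (13). This proves (12).

At stage $T$ we have $D_T\le\mu$. Hence $a_T=\mu$, and (13) gives $\bar R_j\le\epsilon_0\mu$ for all $j$. Every index is then a clear null or a clear signal, so $F_T=\mathcal S$. The total failure probability is at most

$$\pi+d^{-2}+3Td(dM)^{-4}\le2/d^2 .$$

**Communication.** The first machine sends $K$ indices, and a verifying machine sends at most $2L$ bits. By (14), a screening machine sends at most $4L+d\cdot2/d^2$ indices in expectation, where the second term covers histories violating (12). A machine receives at most $2K+L$ indices. ∎

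### B.2. Proof of Theorem 2

Stop the protocol, with output $\emptyset$, if it is about to exceed $MB/\delta$ bits. By Markov's inequality this changes the left side of (9) by at most $\delta$. We bound the stopped protocol for each fixed value of the public randomness. Its transcript $\Pi$ then takes at most $2^{MB/\delta}$ values.

**Reduction to one unknown index.** Draw $j^*$ uniformly from $\mathcal S$, so that the left side of (9) equals $\Pr(j^*\in\hat{\mathcal S})$. Condition on $\mathcal S'=\mathcal S\setminus\{j^*\}$. Then $j^*$ is uniform on the other $d'=d-K+1\ge2d/3$ indices.

At machine $m$, subtract the contribution of $\mathcal S'$ from the response and scale it to unit variance. Call the result $y^m$. For $j\notin\mathcal S'$, let $x_j^m$ be column $j$ of the design, scaled to unit variance. The columns in $\mathcal S'$ are independent of all these vectors, and we regard them as private randomness. The machine can rebuild its original data from these objects.

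Let $P_j$ be the law given $j^*=j$. Under $P_j$, the pair $(x_j^m,y^m)$ has law $\mathbb Q_1$, and the other columns are independent standard Gaussian vectors. Let $P_0$ be the law under which all the $x_j^m$ and $y^m$ are independent standard Gaussian vectors.

**Splitting over machines.** Given the inputs, the probability of a transcript is a product with one factor per machine (Bar-Yossef et al., 2004). Under $P_0$, the inputs of different machines therefore remain independent given $\Pi$. It follows that the likelihood ratio of the transcript is

$$\frac{P_j(\Pi)}{P_0(\Pi)}=\prod_{m=1}^M W_{jm},\qquad W_{jm}=\mathbb E_0[\ell(x_j^m,y^m)\mid\Pi],$$

and that every subproduct has mean one under $P_0$.

Let $h_j^2=1-\mathbb E_0\prod_m\sqrt{W_{jm}}$ be the squared Hellinger distance between the two laws of $\Pi$. Put $c_u=\min\{u^2,1\}e^u$. Lemmas 5 and 6, with $Me^{-z}=\delta$, give

$$h_j^2\le1.75\sum_m\mathbb E_0\big(\sqrt{W_{jm}}-1\big)^2\le7c_u\sum_mI(x_j^m;\Pi\mid y^m)+14\delta ,$$

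where the information is computed under $P_0$.

**Summing over indices.** Mutual information is superadditive over independent inputs. Applying this first to columns and then to machines,

$$\sum_m\sum_jI(x_j^m;\Pi\mid y^m)\le\sum_mI\big((x_j^m)_j,y^m;\Pi\big)\le\frac{MB}{\delta}\ln2 .$$

For any event $E$ determined by $\Pi$, we have $(\sqrt{P_j(E)}-\sqrt{P_0(E)})^2\le2h_j^2$, and so $P_j(E)\le2P_0(E)+4h_j^2$. Since $\sum_jP_0(j\in\hat{\mathcal S})\le K$,

$$\frac1{d'}\sum_jP_j(j\in\hat{\mathcal S})\le\frac{2K}{d'}+56\delta+(28\ln2)\,c_u\frac{MB}{\delta d'} .$$

Using $d'\ge2d/3$ and adding the $\delta$ lost by stopping gives (9). ∎

### B.3. Proof of Theorem 3

For the positive statements, use Rule A with $L=\lfloor B/(C_2\ln d)\rfloor\ge K$. The cost is then at most $B$, and $\eta\to0$. In both parts $1/\mu$ is at most polynomial in $d$, so $T\Lambda=O(\ln^2d)$. By Theorem 1 it suffices to show that

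$$Mp\,\bar\mu^2/\ln^2d\to\infty. \tag{16}$$

For the negative statements, take $\delta=(\ln d)^{-1/2}$ in Theorem 2, so that $z=O(\ln d)=o(n)$. As $K/d\to0$, it suffices to show that the last term of (9) tends to zero.

**Part (a).** Put $U=\sqrt{2\ln(d/B)}$ and $V=\sqrt{2\ln M}$. Then

$$U\mu^*\ge\tfrac12(U^2-V^2)=\ln\frac d{MB}\gg\ln\ln d. \tag{17}$$

Changing $U^2$ or $V^2$ by $O(\ln\ln d)$ changes $U$ or $V$ by $o(\mu^*)$. Indeed, if $V\ge U/2$, the change is $O(\ln\ln d/U)$, and (17) applies. If $V<U/2$, the change is $O(\sqrt{\ln\ln d})$, while $\mu^*\ge U/2\gg\sqrt{\ln\ln d}$.

Suppose that $\mu\ge(1+\zeta)\mu^*$, and take $\epsilon=\zeta/4$. Then $(1-\epsilon)\mu\ge(1+\zeta/2)\mu^*$. Also $\tau\le\sqrt{2\ln(d/L)}=U+o(\mu^*)$. Hence, for large $d$,

$$\tau-(1-\epsilon)\mu\le V-\zeta\mu^*/4\le V':=\big(V^2-10\ln\ln d\big)_+^{1/2}.$$

If $V'=0$, then $Mp\ge\frac12\ln^4d$. Otherwise the tail bound $\Phi^c(v)\ge ce^{-v^2/2}/(1+v)$ gives $Mp\ge c'\ln^{4.5}d$. By (17), $\bar\mu^2\ge1/\ln d$ for large $d$, and (16) follows.

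Suppose instead that $\mu\le(1-\zeta)\mu^*$. Let $\mu'=\mu(1+\sqrt{z/(2n)})=(1+o(1))\mu$. Then $u+z\le(\mu'+\sqrt{2z})^2/2$. Since $\sqrt{2z}=V+o(\mu^*)$, for large $d$ we have $\mu'+\sqrt{2z}\le U-\zeta\mu^*/2$. Therefore

$$e^u\frac{MB}{\delta d}=e^{u+z-U^2/2}\le e^{-\zeta U\mu^*/4}\to0 .$$

**Part (b).** Put $\omega=d/(MB)\le1$. Suppose that $\mu^2\ge\omega\ln^5d$, and take $\epsilon=1/4$.

- If $\omega\le\ln^{-3.5}d$, then $\bar\mu^2\ge\omega\ln^{3.5}d$ and $Mp\ge ML/(2d)\ge c/(\omega\ln d)$.
- Otherwise $\mu^2\ge\ln^{1.5}d\gg\tau^2$, so $\bar\mu=1$ and $Mp\ge M/2$.

In both cases (16) holds.

If $\mu^2\le\omega/\ln^2d$, then $u^2=O(\mu^2\ln d)=O(\omega/\ln d)$. The last term of (9) is then $O(1/(\delta\ln d))$, which tends to zero. ∎

### B.4. Proof of Corollary 1

Take $C_{\min}=1$ and $\delta=(\ln d)^{-1/2}$, and let $\hat{\mathcal S}$ index the $K$ largest values $|\hat\theta_j|$. Under the prior of Theorem 2, Lemma 1(ii) gives

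$$\|\hat\theta-\theta^*\|^2\ge|\mathcal S\setminus\hat{\mathcal S}|\,\frac{\mu^2\sigma^2}{2n}.$$

Whenever (9) tends to zero, the ratio in the corollary is thus at least $(\frac12-o(1))M\mu^2/\ln d$. Let $M_0=d^{(1-\gamma)/2}$.

If $M\le M_0$, choose $\mu^2=c\ln d$, with $c>0$ a constant so small that $e^u\le\sqrt{M_0}$. The last term of (9) is $O(1/(\delta\sqrt{M_0}))$, and the ratio is at least of order $M$.

If $M>M_0$, choose $\mu^2=M_0/(M\ln^2d)$. Then $u^2=O(\mu^2\ln d)=o(1)$, and the last term of (9) is $O(1/M_0)$. The ratio is at least of order $M_0/\ln^3d$. ∎

### B.5. Proof of Proposition 1

We first show that each machine can compute $\hat b=b+Z+R$, where $Z$ is centered Gaussian given $A$. Outside an event of probability $O(d^{-2})$, this decomposition will satisfy

$$\max_j\operatorname{Var}(Z_j\mid A)\le s_d^2,\qquad\|R\|_\infty\le\Delta_d,$$

for deterministic sequences $s_d\to1$ and $\Delta_d=o(\sqrt{\ln d})$.

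In case (i), debias (7) with Rule B. Then $Z=\Theta A^\top w$ and $R=-(\Theta G-I)(\tilde b-b)$. Lemma 2 bounds the variances. Lemma 3 gives $\|R\|_\infty\le\lambda\|\tilde b-b\|_1=O(K\lambda\sqrt{\ln d})$, and $K\lambda\to0$.

In case (ii), use the debiased lasso $\hat\theta$ of FN. By Theorem 3.13 of Javanmard and Montanari (2018), restated as Theorem 3 of FN, $\sqrt n(\hat\theta-\theta^*)/\sigma$ is the sum of a conditionally $N(0,\hat\Omega\hat\Sigma\hat\Omega^\top)$ vector and a remainder of sup-norm $O(\epsilon_{\rm FN}\sqrt{\ln d})$. Here $\hat\Sigma$ and $\hat\Omega$ are their covariance and precision estimates. By Lemma 7 of FN, the diagonal of $\hat\Omega\hat\Sigma\hat\Omega^\top$ is within $O((K_\Omega+1)\lambda_\Omega)$ of that of $\Sigma^{-1}$. When $n\gg K\ln d$, both bounds fail with probability $O(d^{-2})$. Since $C_{\min}(\Sigma^{-1})_{jj}\le1$, rescaling gives the decomposition.

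Each machine sends the indices with $|\hat b_j|>s_d\sqrt{2\alpha\ln d}+\Delta_d$, after adding independent Gaussian noise that raises each conditional variance to $s_d^2$. The center keeps the indices with more than $\ln d$ votes.

For large $d$, a null index is sent with probability at most $2d^{-\alpha}$, which gives the stated cost. It is kept with probability at most $(2Md^{-\alpha})^{\ln d}=o(1/d)$. Since $\sqrt\alpha-\sqrt{2r}<\sqrt\beta$, a support index is sent with probability at least $d^{c-\beta}$ for some $c>0$. By Chernoff's bound it is dropped with probability at most $\exp(-d^c/8)$. A union bound completes the proof. ∎

## Appendix C. Proofs of auxiliary lemmas

### C.1. Local estimators

**Proof of Lemma 1.** For (i), sort the entries by decreasing magnitude and cut them into blocks of size $k$. The Euclidean norm of each block after the first is at most $k^{-1/2}$ times the $\ell_1$ norm of the preceding block.

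For (ii), put $h=\tilde b-b$ and match each $j\in\operatorname{supp}(b)\setminus F$ to a distinct $j'\in F\setminus\operatorname{supp}(b)$. Then $|b_j|\le|h_j|+|\tilde b_{j'}|=|h_j|+|h_{j'}|$. Square and sum. ∎

**Proof of Lemma 2.** The matrices $G-\Gamma$, $\Omega G-I$ and $\Omega G\Omega-\Omega$ have the form $P(G-\Gamma)P'$ with $P,P'\in\{I,\Omega\}$. Let $\mathcal E$ be the event that, for $k\in\{1,3K\}$, all their $k\times k$ submatrices have norm at most $\lambda\sqrt{k/3}$.

For unit vectors $v,v'$, the quantity $v^\top P(G-\Gamma)P'v'$ is a centered average of $n$ i.i.d. products of two Gaussians, each of variance at most $\kappa$. By Bernstein's inequality, its absolute value exceeds $t\le1$ with probability at most $2\exp(-cnt^2/\kappa^2)$. The norm of a $k\times k$ matrix is at most twice the maximum of its bilinear form over a $1/4$-net of size $9^k$ (Vershynin, 2018, Sections 2.8 and 4.4). Thus

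$$\Pr(\mathcal E^c)\le\sum_{k\in\{1,3K\}}6(9d)^{2k}\exp(-cC_1^2k\Lambda/12)\le(dM)^{-2}$$

for $C_1$ large. On $\mathcal E$, (10) holds and implies (11). It remains to check (5).

*Rule A.* We have $\|A\Omega_j\|^2\le\Omega_{jj}+\lambda\le1+\lambda$. So $\Omega$ satisfies (5), and the program is feasible.

*Rule B.* The vector $\Omega_j$ is feasible, so $\|A\Theta_j\|^2\le1+\lambda$. All entries of $\Theta G-I$ are at most $\lambda$ in absolute value, so its $3K\times3K$ submatrices have norm at most $3K\lambda$.

*Rule C.* Put $k=K_\Omega+1$, so that $k\lambda\le1/8$, and let $h=\hat\Omega_j-\Omega_j$. Feasibility of $\Omega_j$ gives $\|h\|_1\le2\sqrt k\|h\|$ and $\|Gh\|_\infty\le2\lambda$. Hence

$$\|h\|_1^2\le4k\,h^\top\Gamma h\le4k\big(2\lambda\|h\|_1+\lambda\|h\|_1^2\big),$$

and so $\|h\|_1\le16k\lambda$. As $\Omega$ and $\Theta$ are symmetric,

$$\|\Theta-\Omega\|\le\|\Theta-\Omega\|_\infty\le\chi:=32k\lambda .$$

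By (11), $\|A\Theta_j\|\le1+\lambda+2\sqrt\kappa\chi\le1+\eta$.

Next let $v,v'$ be $3K$-sparse unit vectors and put $f=(\Theta-\Omega)v$. Then $\|f\|\le\chi$ and $\|f\|_1\le\sqrt{3K}\chi$. Lemma 1(i) and (11) give $\|Af\|\le4\sqrt\kappa\chi$. Therefore

$$|v^\top(\Theta G-I)v'|\le\sqrt K\lambda+\|Af\|\,\|Av'\|\le\sqrt K\lambda+8\kappa\chi=\eta .\qquad∎$$

**Proof of Lemma 3.** Let $\nu=2\sqrt{6\kappa\ln d}$. On $\mathcal E$ the columns of $A$ have norm at most $2\sqrt\kappa$, so $\|A^\top w\|_\infty\le\nu$ except with probability $d^{-2}$. Then $b$ is feasible in (7), which gives $\|h\|_1\le2\sqrt K\|h\|$ and $\|Gh\|_\infty\le2\nu$. By Lemma 1(i) and (10),

$$|h^\top(G-\Gamma)h|\le9\sqrt K\lambda\|h\|^2\le\tfrac12\|h\|^2 .$$

Consequently $\frac12\|h\|^2\le h^\top Gh\le4\nu\sqrt K\|h\|$, that is, $\|h\|\le8\nu\sqrt K$. ∎

**Proof of Lemma 4.** Put $\Delta=\Theta G-I$, so that $H=\Theta A^\top-\Delta Q$. By (11), $\|Q\|\le2$ and $QAb_F=b_F$. Only the rows of $Q$ in $F$ are nonzero, so (5) gives $\|H_j\|\le1+\eta+2\eta=s$. Thus $\xi_j$ has variance exactly $s^2$.

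The mean of $\xi$ is $HAb=b+\Delta v$, where $v=(I-QA)b_{F^c}$. This vector is supported on $\mathcal S\cup F$, which has at most $3K$ elements. By (11), $\|v\|\le(1+4\sqrt\kappa)\|b_{F^c}\|$. Applying (5) to $R=\Delta v$ completes the proof. ∎

### C.2. Information inequalities

**Proof of Lemma 5.** After appending variables equal to one, we may assume that $M$ is a power of two. Consider a partition of $[M]$ into an even number of blocks $J_1,\dots,J_k$, and put $v_i=\prod_{m\in J_i}\sqrt{W_m}-1$. Then

$$\mathbb Ev_i^2=2g(J_i),\qquad\mathbb Ev_iv_l=g(J_i)+g(J_l)-g(J_i\cup J_l)\quad(i\ne l).$$

The inequality $\mathbb E(\sum_iv_i)^2\ge0$ becomes $\sum_{i<l}g(J_i\cup J_l)\le k\sum_ig(J_i)$.

A uniformly random perfect matching of the blocks contains each pair with probability $1/(k-1)$. Merging along some matching therefore multiplies $\sum_ig(J_i)$ by at most $k/(k-1)$. Start from singletons and repeat. The total factor is at most $\prod_{i\ge1}(1-2^{-i})^{-1}<3.5$. ∎

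**Proof of Lemma 6.** *Truncation.* With $x'=(x-\varrho y)/\sqrt{1-\varrho^2}$,

$$\ln\ell=\iota+\tfrac12\sum_{i=1}^n(x_i-x_i')(x_i+x_i'),\qquad\iota=\tfrac n2\ln\Big(1+\frac{\mu^2}n\Big)\in\Big[0,\frac{\mu^2}2\Big].$$

Under $\mathbb Q_1$, the two factors in each term are independent centered Gaussians whose variances multiply to $4\varrho^2$. Hence $\ln\ell=\iota+\varrho Z$, where $Z$ is a sum of $n$ independent products of two independent standard Gaussians. The variable $Z$ is symmetric, and for $0\le t<1$,

$$\ln\mathbb Ee^{tZ}=-\tfrac n2\ln(1-t^2)\le\frac{nt^2}{2(1-t)}.$$

Put $u_0=u-\mu^2/2$, so that $u_0\ge\varrho(\sqrt{2nz}+z)$. Choosing $t=k\varrho$ with $t/(1-t)=\sqrt{2z/n}$ shows that

$$\inf_{k\ge0}e^{-ku_0}\,\mathbb Ee^{k\varrho Z}\le e^{-z}. \tag{18}$$

Let $f$ be $\ell$ clipped to $[e^{-u},e^u]$. By (18), $\mathbb E_{\mathbb Q_0}(\ell-f)_+\le\mathbb Q_1(\ln\ell>u)\le e^{-z}$. For the other side, any $k\ge1$ gives

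$$\mathbb E_{\mathbb Q_0}(f-\ell)_+\le e^{-u}\mathbb Q_0(\ell<e^{-u})\le e^{-ku}\,\mathbb E_{\mathbb Q_1}\ell^{-k}\le e^{-ku_0}\,\mathbb Ee^{k\varrho Z}.$$

The resulting bound also holds for $0\le k<1$, because the right side is then at least $e^{-u}$. By (18) again,

$$\mathbb E_{\mathbb Q_0}|\ell-f|\le2e^{-z}. \tag{19}$$

*Conditioning on the response.* Let $\nu=N(0,I_n)$, and let $\nu'$ be the conditional law of $x$ given $(\Pi,y)$. The divergence $D=\mathrm{KL}(\nu'\|\nu)$ has mean $I(x;\Pi\mid y)$. Since $\int\ell(x,y)\,\nu(dx)=1$ for every $y$,

$$\mathbb E[\ell\mid\Pi,y]-1=S_1+S_2,\qquad S_1=\int f\,d(\nu'-\nu),\quad S_2=\int(\ell-f)\,d(\nu'-\nu).$$

By (19), $\mathbb E|S_2|\le4e^{-z}$.

The function $(\sqrt t-1)^2$ is convex and at most $\psi(t-1)$, where $\psi(v)=\min\{v^2,|v|\}$ is 2-Lipschitz. By Jensen's inequality, the left side in the lemma is at most $\mathbb E\psi(S_1)+8e^{-z}$. It remains to show that $\psi(S_1)\le4\min\{u^2,1\}e^uD$.

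*The bounded part.* If $u\le1$, Pinsker's inequality gives $S_1^2\le(2\sinh u)^2D/2\le3u^2D$.

If $u>1$, note that $0\le f-e^{-u}\le\min\{\ell,e^u\}$, so $\operatorname{Var}_\nu f\le e^u$. We use $e^v\le1+v+v^2$ for $|v|\le1$. Applied to $\pm t(f-\int f\,d\nu)$, the variational formula for the divergence then yields

$$t|S_1|\le D+t^2e^u\qquad\text{for }0\le t\le e^{-u}.$$

If $D\le e^{-u}$, take $t=\sqrt{De^{-u}}$ to obtain $S_1^2\le4e^uD$. Otherwise take $t=e^{-u}$ to obtain $|S_1|\le e^uD+1\le2e^uD$. ∎

**Remark C.1.** For normal means there is no response $y$, and $\ell$ is the density of $N(\mu,1)$ relative to $N(0,1)$. Under the former, $\ln\ell=\mu^2/2+\mu Z$ with $Z$ standard Gaussian. Then (18) holds with $\varrho$ replaced by $\mu$ and $u_0=\mu\sqrt{2z}$. The rest of this proof and the proof of Theorem 2 are unchanged, with $u=\mu^2/2+\mu\sqrt{2z}$.
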